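# A Short Convergence Proof for a Polynomial Time Constraint-Reduced Algorithm for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of global convergence and polynomial complexity for the constraint-reduced interior point method of Park and O'Leary (2015) for block diagonal semidefinite problems of order $n$. We assume that the constraint matrices are linearly independent and that there is an optimal pair $(X^*,Z^*)$ with zero duality gap. The method then converges from $X^0=Z^0=\rho I$ for every $\rho>0$. If $\rho\ge\max(\|X^*\|,\|Z^*\|)$, it reduces the gap and the residuals from $\epsilon_0$ to $\epsilon$ in $O(n\ln(\epsilon_0/\epsilon))$ iterations, for fixed algorithm parameters. The proof compares the end point of the full predictor step directly with an optimal solution. The algorithm is unchanged, and our bound on its step length is at least as good as the original one.

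**Keywords:** semidefinite programming, interior point methods, constraint reduction, infeasible predictor-corrector method, polynomial complexity.

**AMS Classification:** 90C22, 90C51, 65K05

## 1 Introduction

In this work, we simplify the analysis of Algorithm SDP:Reduced, the infeasible *primal-dual predictor-corrector* method of Park and O'Leary [11] for semidefinite programming (SDP). We reprove its global convergence and its iteration bound [11, Theorems 3.2 and 3.3] using only elementary linear algebra.

Constraint reduction saves work in an interior point method by assembling the Newton system from a subset of the constraints. Dantzig and Ye [1] used it for linear programming (LP). Later, Tits, Absil, and Woessner [14] developed primal-dual versions, and Jung, O'Leary, and Tits [4] treated convex quadratic programming.

For SDP, Helmberg et al. [3], Kojima et al. [6], and Monteiro [8] introduced the HKM direction. Potra and Sheng [12] analyzed an infeasible SDP version of the predictor-corrector method of Mizuno, Todd, and Ye [7]. Park and O'Leary [11] added constraint reduction while keeping the iteration bound of [12], and Park [9, 10] went on to superlinearly convergent variants. Roos [13] simplified a different infeasible method, for LP and without constraint reduction. The proof in [11] is the closest to ours, and we know of no shorter earlier proof of its theorems.

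That proof has thirteen lemmas, two of them quoted from [8, 12]. Its main task is to bound the predictor direction. Following [12], it shifts the direction by a multiple of the difference between the starting point and a feasible point. The shift produces three auxiliary matrices, which are estimated through six inequalities involving matrix square roots. These matrices are estimated twice, once for convergence and once for complexity.

In this study, we use the fact that the *full* predictor step satisfies the linear constraints, so its end point can be compared with an optimal solution without any shift. Only the scaled matrices $X^*$ and $Z^*$ then need to be bounded. Both are positive semidefinite, so their traces suffice, and these are controlled by the single number $X^*\bullet Z+X\bullet Z^*$. One estimate gives both theorems, and the predictor and corrector share their one-step lemmas. Four short lemmas remain.

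Several ingredients are borrowed. Lemma 3.1 merges the neighborhood arguments of [8, 11, 12], and Lemma 3.2 extends [8, Lemma 4.4]. The identity behind Lemma 3.3 is that of [12, Lemma 3.2] and [11, Lemma 3.5], and it belongs to the earlier theory of infeasible methods [5, 16]. Comparing a predictor direction with an optimal solution is a known device in *local* convergence analysis [12, 15]. Our contribution is to obtain the global bound from that comparison, including the error caused by constraint reduction.

Section 2 states the algorithm, Section 3 analyzes it, and Section 4 concludes. Two brief computations are given in the Appendix.

## 2 The Constraint-Reduced Method for SDP

Table 1 lists our notation.

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$, $\mathcal S^n_+$ | symmetric and symmetric positive semidefinite $n\times n$ matrices |
| $G\bullet H$ | $\operatorname{tr}(GH^T)$ |
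| $\operatorname{symm}(G)$ | $(G+G^T)/2$ |
| $\lVert G\rVert$, $\lVert G\rVert_F$ | 2-norm and Frobenius norm |
| $\lVert(G,H)\rVert_F$ | $(\lVert G\rVert_F^2+\lVert H\rVert_F^2)^{1/2}$ |
| $\mathcal A(G)$ | the vector with entries $A_i\bullet G$ |
| $\mathcal A^*(y)$ | $\sum_{i=1}^m y_iA_i$ |

*Table 1: Notation.*

Let $C,A_1,\dots,A_m\in\mathcal S^n$ have a common block diagonal structure, and let $b\in\mathbb R^m$. We consider

$$\text{Primal SDP:}\quad \min\ C\bullet X\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\succeq0,$$

$$\text{Dual SDP:}\quad \max\ b^Ty\quad\text{s.t.}\quad \mathcal A^*(y)+Z=C,\quad Z\succeq0 .$$

The *residuals* of a triple $(X,y,Z)$ are $r_p=b-\mathcal A(X)$ and $R_d=C-Z-\mathcal A^*(y)$. We call the triple *optimal* if its residuals vanish, $X,Z\succeq0$, and $X\bullet Z=0$. For semidefinite matrices, the last condition is equivalent to $XZ=0$.

**Assumption 2.1.** *The matrices $A_i$ are linearly independent, and an optimal triple $(X^*,y^*,Z^*)$ exists.*

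Independence is implicit in [11], since without it the Schur complement matrix is singular. The Slater condition assumed there implies that an optimal triple exists [2, Theorem 2.6].

If $(X,y,Z)$ and $(X',y',Z')$ have the same residuals, then

$$(X-X')\bullet(Z-Z')=-(y-y')^T\mathcal A(X-X')=0. \tag{1}$$

### 2.1 The Reduced HKM Direction

Let $X,Z\succ0$ be block diagonal, let $\tau>0$, and let $\sigma\tau$ be the target on the central path, where $\sigma\in\{0,1\}$. Given a set of *active* blocks, let $\widehat X$ be $X$ with all other blocks replaced by zero. The reduced Schur complement matrix has entries $\widehat M_{li}=A_l\bullet(\widehat XA_iZ^{-1})$. When it is nonsingular, we put $F=\sigma\tau Z^{-1}-X-XR_dZ^{-1}$ and define

$$\begin{aligned}
\widehat M\Delta y&=r_p-\mathcal A(F), & \Delta X&=\operatorname{symm}\big(F+\widehat X\mathcal A^*(\Delta y)Z^{-1}\big),\\
\Delta Z&=R_d-\mathcal A^*(\Delta y), & \Delta X_\epsilon&=\operatorname{symm}\big((X-\widehat X)\mathcal A^*(\Delta y)Z^{-1}\big).
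\end{aligned}\tag{2}$$

This is the direction of [11, Section 2.2], written with matrices in place of Kronecker products. The term $\Delta X_\epsilon$ records what is lost by dropping blocks. Since $\mathcal A$ vanishes on skew-symmetric matrices, (2) gives

$$\mathcal A(\Delta X)=r_p,\qquad \mathcal A^*(\Delta y)+\Delta Z=R_d. \tag{3}$$

Adding the formulas for $\Delta X$ and $\Delta X_\epsilon$ gives

$$\Delta X+\Delta X_\epsilon=\sigma\tau Z^{-1}-X-\operatorname{symm}(X\Delta ZZ^{-1}). \tag{4}$$

### 2.2 Scaling and Neighborhoods

Define the symmetric matrices

$$V=\tfrac1\tau Z^{1/2}XZ^{1/2},\qquad D_x=\tfrac1\tau Z^{1/2}\Delta XZ^{1/2},$$

$$D_z=Z^{-1/2}\Delta ZZ^{-1/2},\qquad E=\tfrac1\tau Z^{1/2}\Delta X_\epsilon Z^{1/2}.$$

In these terms, (4) reads

$$D_x+\operatorname{symm}(VD_z)=\sigma I-V-E. \tag{5}$$

For $0\le\gamma<1$ and $\tau\ge0$, let

$$\mathcal N(\gamma,\tau)=\{(X,Z)\in\mathcal S^n_+\times\mathcal S^n_+:\ \|Z^{1/2}XZ^{1/2}-\tau I\|_F\le\gamma\tau\}.$$

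If $\tau>0$, every member satisfies

$$(1-\gamma)I\preceq V\preceq(1+\gamma)I, \tag{6}$$

so $X,Z\succ0$, and this is the neighborhood used in [11]. If $\tau=0$, membership means $X\bullet Z=0$. Membership is preserved under limits in $(X,Z,\tau)$.

### 2.3 Algorithm SDP:Reduced

Fix parameters $\alpha$, $\beta$, and $q$ with

$$0<\frac{\beta^2}{2(1-\beta)^2}<\alpha<\beta<\frac12,\qquad q\ge0,\qquad \kappa:=\sqrt{\alpha^2+q^2}<1. \tag{7}$$

These include all choices allowed in [11], where $q<1/2$. Let $\eta$ be the positive root of

$$\eta+\frac{(\beta+\eta)^2}{2(1-\beta)^2}=\alpha. \tag{8}$$

Explicitly, $\eta=\sqrt{s^2+t}-s$, with $s=\beta^2-\beta+1$ and $t=2\alpha(1-\beta)^2-\beta^2>0$. After scaling, the two reduction criteria of [11] are as follows.

**Condition 2.1** (predictor)**.** $\|E\|_F\le q\|D_x\|_F$.

**Condition 2.2** (corrector)**.** $\|E\|_F<\eta$.

For a predictor direction, let $\delta=\|D_xD_z\|_F$ and $\delta_\epsilon=\|E\|_F$. Let $\widehat\theta\in(0,1]$ be the positive root of

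$$\delta\theta^2+\delta_\epsilon\theta=(\beta-\alpha)(1-\theta). \tag{9}$$

Let $\breve\theta$ be the largest number in $[0,1]$ such that $(X+\theta\Delta X,Z+\theta\Delta Z)\in\mathcal N(\beta,(1-\theta)\tau)$ for all $\theta\in[0,\breve\theta]$.

> **Algorithm SDP:Reduced** [11]
>
> 1. Choose $\rho>0$, $y^0\in\mathbb R^m$, and a tolerance $\tau^*\ge0$. Set $X^0=Z^0=\rho I$ and $\tau_0=\rho^2$.
> 2. For $k=0,1,\dots$, as long as $\tau_k\ge\tau^*$:
>
>    (a) *Predictor.* Compute (2) at $(X^k,y^k,Z^k)$ with $\tau=\tau_k$ and $\sigma=0$, activating blocks until $\widehat M$ is nonsingular and Condition 2.1 holds.
>
>    (b) Take a step of length $\overline\theta_k\in[\widehat\theta,\breve\theta]$ to $(\overline X,\overline y,\overline Z)$, and set $\tau_{k+1}=(1-\overline\theta_k)\tau_k$. If $\overline\theta_k=1$, return this point.
>
>    (c) *Corrector.* Compute (2) at $(\overline X,\overline y,\overline Z)$ with $\tau=\tau_{k+1}$, $\sigma=1$, and $r_p,R_d$ replaced by zero, activating blocks until $\widehat M$ is nonsingular and Condition 2.2 holds.
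>
>    (d) Take a full step to $(X^{k+1},y^{k+1},Z^{k+1})$.

Two remarks precede the analysis.

1. In [11], the blocks $(X_j,Z_j)$ are activated in decreasing order of $\|X_j\otimes Z_j^{-1}\|$. Our proof holds for any order.
2. Activation always succeeds. With all blocks active, $E=0$, and $\widehat M$ is the Gram matrix of the independent matrices $X^{1/2}A_iZ^{-1/2}$.

## 3 Convergence and Complexity of Algorithm SDP:Reduced

Throughout this section, Assumption 2.1 and (7) are in force.

### 3.1 Staying Close to the Central Path

The first two lemmas apply to both kinds of step. In each, $(X,Z)\in\mathcal N(\gamma,\tau)$ with $\gamma<1$ and $\tau>0$, and the direction satisfies (5). We write

$$X(\theta)=X+\theta\Delta X,\qquad Z(\theta)=Z+\theta\Delta Z,\qquad \tau(\theta)=(1-\theta+\sigma\theta)\tau.$$

**Lemma 3.1** (Position after a step)**.** *Let $\theta\in[0,1]$ and $\gamma'<1$. If $\tau(\theta)>0$ and*

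$$f(\theta):=(1-\theta)\gamma+\theta\|E\|_F+\theta^2\|D_xD_z\|_F\le\gamma'\,\tau(\theta)/\tau,$$

*then $(X(\theta),Z(\theta))\in\mathcal N(\gamma',\tau(\theta))$.*

*Proof.* See Appendix. □

**Lemma 3.2** (Length of a direction)**.** *Let $(X',y',Z')$ have the same residuals as $(X+\Delta X,y+\Delta y,Z+\Delta Z)$, and put*

$$D_x'=\tfrac1\tau Z^{1/2}(X'-X)Z^{1/2},\qquad D_z'=Z^{-1/2}(Z'-Z)Z^{-1/2}.$$

*Then $d:=\|(D_x,D_z)\|_F$ satisfies*

$$d\le\|(D_x',D_z')\|_F+\|\sigma I-V-D_x'-D_z'\|_F+\gamma\|D_z\|_F+\|E\|_F .$$

*Proof.* See Appendix. □

For both steps, we also use

$$\|D_xD_z\|_F\le\|D_x\|_F\|D_z\|_F\le d^2/2. \tag{10}$$

**Theorem 3.1.** *Algorithm SDP:Reduced is well defined. With $\psi_k=\prod_{i<k}(1-\overline\theta_i)$, its iterates satisfy*

$$(X^k,Z^k)\in\mathcal N(\alpha,\tau_k),\qquad(\tau_k,r_p^k,R_d^k)=\psi_k(\tau_0,r_p^0,R_d^0),\qquad X^k\bullet Z^k\le\tfrac32n\tau_k .$$

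*If $\overline\theta_k=1$, the returned point is optimal.*

*Proof.* The third claim follows from the first by (6), since $X\bullet Z=\tau\operatorname{tr}V$. By (3), the predictor multiplies the residuals by $1-\overline\theta_k$ and the corrector leaves them unchanged, which gives the second claim. We prove the first by induction; it is clear for $k=0$.

In the predictor, $\gamma=\alpha$ and $\sigma=0$. For $0\le\theta<\widehat\theta$, (9) gives $f(\theta)\le(1-\theta)\beta$. Hence $(X(\theta),Z(\theta))\in\mathcal N(\beta,(1-\theta)\tau_k)$ by Lemma 3.1, and this persists in the limit $\theta=\widehat\theta$. Thus $\widehat\theta\le\breve\theta$, so step (b) can be taken, and $(\overline X,\overline Z)\in\mathcal N(\beta,\tau_{k+1})$. If $\overline\theta_k=1$, the new point has zero residuals and zero gap.

In the corrector, $\gamma=\beta$ and $\sigma=1$. Since the residuals do not change, Lemma 3.2 applies with $D_x'=D_z'=0$ and gives $d\le\beta+\beta d+\eta$. By (10) and (8),

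$$f(1)\le\eta+\frac{d^2}2\le\eta+\frac{(\beta+\eta)^2}{2(1-\beta)^2}=\alpha .$$

Lemma 3.1 now yields $(X^{k+1},Z^{k+1})\in\mathcal N(\alpha,\tau_{k+1})$. □

### 3.2 Bounding the Step Length from Below

We drop the index $k$ and measure the starting point by

$$\nu=\max\{1,\ \|X^*\|/\rho,\ \|Z^*\|/\rho\}.$$

The choice of $\rho$ prescribed in [11] gives $\nu=1$. Because $X^*$ and $Z^*$ have orthogonal ranges, $X^*+Z^*\preceq\nu\rho I$.

**Lemma 3.3.** *Every iterate satisfies*

$$X^*\bullet Z+X\bullet Z^*\le\tfrac52\nu n\tau\qquad\text{and}\qquad\operatorname{tr}(X+Z)\le\tfrac52\nu n\rho .$$

*Proof.* Put

$$U=\psi\rho I+(1-\psi)X^*,\qquad W=\psi\rho I+(1-\psi)Z^*,\qquad c=\psi+(1-\psi)\nu\in[1,\nu].$$

By Theorem 3.1, the triple $(U,\psi y^0+(1-\psi)y^*,W)$ has the same residuals as the iterate. Since $X^*\bullet Z^*=0$ and $\tau=\psi\rho^2$,

$$U\bullet W=\psi^2\rho^2n+\psi(1-\psi)\rho\operatorname{tr}(X^*+Z^*)\le cn\tau .$$

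So, by (1),

$$U\bullet Z+X\bullet W=X\bullet Z+U\bullet W\le\tfrac52cn\tau .$$

From $\rho I\succeq X^*/\nu$ we get $U\succeq(c/\nu)X^*$, and likewise $W\succeq(c/\nu)Z^*$. This proves the first bound. The second follows from $U,W\succeq\psi\rho I$. □

We now compare the full predictor step with the optimal solution.

**Lemma 3.4.** *Every predictor step length satisfies $\overline\theta\ge\widehat\theta\ge1/(w\nu n)$, where*

$$w=1+\frac{hq}{\beta-\alpha}+\frac{h}{\sqrt{2(\beta-\alpha)}},\qquad h=\frac{13}{1-\kappa}.$$

*Proof.* Let $P=\frac1\tau Z^{1/2}X^*Z^{1/2}$ and $Q=Z^{-1/2}Z^*Z^{-1/2}$. These matrices are positive semidefinite, and $V\succeq\frac12I$ by (6). Therefore Lemma 3.3 gives

$$\|P\|_F+\|Q\|_F\le\operatorname{tr}P+\operatorname{tr}Q\le\operatorname{tr}P+2\,V\bullet Q=\frac{X^*\bullet Z+2\,X\bullet Z^*}{\tau}\le5\nu n .$$

By (3), the full predictor step has zero residuals. So Lemma 3.2 applies to $(X^*,y^*,Z^*)$, with $D_x'=P-V$ and $D_z'=Q-I$. Together with Condition 2.1, it gives

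$$d\le\|(P-V,\,Q-I)\|_F+\|I-P-Q\|_F+\alpha\|D_z\|_F+q\|D_x\|_F .$$

Here $\|(V,I)\|_F\le2\sqrt n$ by (6), and the last two terms total at most $\kappa d$ by the Cauchy–Schwarz inequality. Thus

$$(1-\kappa)d\le(5\nu n+2\sqrt n)+(\sqrt n+5\nu n)\le13\nu n,$$

that is, $d\le h\nu n$.

Finally, $\delta_\epsilon\le qd$, and $\delta\le d^2/2$ by (10). Put $a=1+\delta_\epsilon/(\beta-\alpha)$. Solving (9) for $1/\theta$, we obtain

$$\frac1{\widehat\theta}=\frac a2+\sqrt{\frac{a^2}4+\frac\delta{\beta-\alpha}}\le a+\sqrt{\frac\delta{\beta-\alpha}}\le1+\frac{qd}{\beta-\alpha}+\frac d{\sqrt{2(\beta-\alpha)}}\le w\nu n .\qquad\square$$

For $q<1/2$ and $\nu=1$, the bound in [11, Lemma 3.9] has the same form, with constant

$$1+\frac{h'q}{\beta-\alpha}+\sqrt{\frac{h'(h'+3.5)}{\beta-\alpha}},\qquad h'=\frac{13}{1/2-q}.$$

Since $1-\kappa\ge1-\alpha-q>1/2-q$, we have $h<h'$, so our $w$ is smaller. Moreover, $h<45$ throughout this range of $q$, whereas $h'\to\infty$ as $q\to1/2$.

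Lemma 3.4 implies

$$\psi_k\le e^{-k/(w\nu n)}, \tag{11}$$

and both main theorems follow.

**Theorem 3.2** (Global convergence)**.** *Suppose that Assumption 2.1 and (7) hold. Let $\rho>0$ and $\tau^*=0$. Then either Algorithm SDP:Reduced returns an optimal triple, or its iterates are bounded, the residuals and $X^kZ^k$ tend to zero, and every accumulation point is optimal.*

*Proof.* Suppose that the algorithm does not stop. By Theorem 3.1 and (11), the residuals and $X^k\bullet Z^k$ tend to zero, so every accumulation point is optimal. Lemma 3.3 bounds $X^k$ and $Z^k$. It also bounds $y^k$, since $\mathcal A^*(y^k)=C-Z^k-R_d^k$ and $\mathcal A^*$ is injective. Hence $X^kZ^k\to0$. □

**Theorem 3.3** (Polynomial complexity)**.** *Suppose that Assumption 2.1 and (7) hold, and let $\rho>0$. Let $\epsilon_0=\max(n\tau_0,\|r_p^0\|,\|R_d^0\|_F)$, $0<\epsilon<\epsilon_0$, and $\tau^*=2\epsilon\tau_0/(3\epsilon_0)$. Then Algorithm SDP:Reduced stops within*

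$$1+w\nu n\ln\frac{3\epsilon_0}{2\epsilon}$$

*iterations, at a point with $\max(X\bullet Z,\|r_p\|,\|R_d\|_F)\le\epsilon$. In particular, if $\rho\ge\max(\|X^*\|,\|Z^*\|)$ and $\alpha,\beta,q$ are fixed, the number of iterations is $O(n\ln(\epsilon_0/\epsilon))$.*

*Proof.* A point returned in step (b) is optimal. Otherwise, the algorithm stops as soon as $\psi_k<2\epsilon/(3\epsilon_0)$, which happens within the stated number of iterations by (11). By Theorem 3.1, the gap and the residual norms are then at most $\frac32\psi_k\epsilon_0<\epsilon$. □

## 4 Conclusions

We reproved the convergence and complexity theorems of Park and O'Leary for their algorithm. The argument applies the orthogonality relation (1) three times: to the corrector, to the iterate and a convex combination of the starting point and a solution, and to the full predictor step and that solution.

Under Assumption 2.1, the same argument admits every reduction parameter $0\le q<\sqrt{1-\alpha^2}$. It also gives an explicit iteration bound for every $\rho>0$, in which an underestimate of the solution size enters through the factor $\nu$.

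We did not study the cost of an iteration or local convergence. It would be interesting to see whether the comparison in Lemma 3.4 also shortens the analysis of the variants in [9, 10].

## A Appendix: Proofs

*Proof of Lemma 3.1.* For $u\in[0,\theta]$, let

$$K=\tfrac1\tau Z^{1/2}\big(X(u)Z(u)-\tau(u)I\big)Z^{-1/2}=(V+uD_x)(I+uD_z)-(1-u+\sigma u)I .$$

By (5),

$$\operatorname{symm}(K)=(1-u)(V-I)-uE+u^2\operatorname{symm}(D_xD_z),$$

so $\|\operatorname{symm}(K)\|_F\le f(u)$. Every real square matrix $K$ satisfies

$$\operatorname{tr}(K^2)=\|\operatorname{symm}(K)\|_F^2-\|K-\operatorname{symm}(K)\|_F^2 .$$

Hence, whenever $Z(u)\succeq0$, cyclicity of the trace gives

$$\|Z(u)^{1/2}X(u)Z(u)^{1/2}-\tau(u)I\|_F^2=\operatorname{tr}\big((X(u)Z(u)-\tau(u)I)^2\big)=\tau^2\operatorname{tr}(K^2)\le\tau^2f(u)^2. \tag{12}$$

The inequality $\tau f(u)<\tau(u)$ holds at $u=0$ and at $u=\theta$. It therefore holds on $[0,\theta]$, because $f$ is convex and $\tau(u)$ is affine. By (12), $Z(u)\succeq0$ forces $Z(u)^{1/2}X(u)Z(u)^{1/2}\succ0$, and so $Z(u)\succ0$ and $X(u)\succ0$.

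Thus $Z(u)$, which starts in the interior of $\mathcal S^n_+$, cannot reach the boundary for $u\in[0,\theta]$. Taking $u=\theta$ in (12) completes the proof. □

*Proof of Lemma 3.2.* By (1),

$$(D_x-D_x')\bullet(D_z-D_z')=\tfrac1\tau(X+\Delta X-X')\bullet(Z+\Delta Z-Z')=0 .$$

By the Pythagorean theorem and (5),

$$\begin{aligned}
\|(D_x-D_x',\,D_z-D_z')\|_F&=\|D_x+D_z-D_x'-D_z'\|_F\\
&=\big\|(\sigma I-V-D_x'-D_z')-\operatorname{symm}((V-I)D_z)-E\big\|_F .
\end{aligned}$$

Since $\|\operatorname{symm}((V-I)D_z)\|_F\le\gamma\|D_z\|_F$, the triangle inequality gives the result. □
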